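# Learning the coalition gain in online auctions against unknown competition

Claude

*Autonomous unpublished manuscript*

## Abstract

A coalition decides which of its $N$ campaigns enter each of $A$ repeated second-price auctions. It sees its highest value when it wins, nothing when it loses, and never a price. Baudry et al. (2024) obtained constant problem-dependent regret for one auction, when the rivals are a known number of copies of the coalition's identical bidders and the reward is unimodal. We determine what can be learned without these assumptions. Each campaign has its own unknown density, bounded above and below, and the distribution of the competing bid is arbitrary. For $N\ge\max\{A,3\}$, the minimax regret is $\widetilde\Theta(A\min\{T,\,T^{4/5}+N^{1/3}T^{2/3}\})$. For one auction and a fixed number of identical campaigns, it is $\widetilde\Theta(T^{3/4})$ if the reward is unimodal or $N\le4$, and $\widetilde\Theta(T^{(4N-10)/(5N-12)})$ otherwise. There are three ingredients: **1.** an identity that recovers the competition from the coalition's own winning values, **2.** a concentration bound for all $2^N$ rewards at once, and **3.** a perturbation that changes prices but is invisible to any campaign bidding alone.

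## 1 Introduction

In display advertising, a demand-side platform (DSP) bids for many campaigns. Privacy protections can force it to choose the campaigns that enter an auction before their values are known. Entering more of them raises the chance of winning, but they may then set each other's price. Baudry et al. [1] turned this trade-off into a bandit problem in which the DSP sees only its own winning values. The price, and hence the gain, is never observed. They recover the gain from a strong model: the rivals are $p$ further draws from the DSP's own value distribution, and $p$ is known.

A real DSP does not know its rivals, its campaigns differ, and it serves many auctions at once. The last point is the closing question of [1]. We address all three by asking: *can a coalition that never sees a price learn to maximize its gain, with no model of the competition?* We show that it can, and we find the optimal rates.

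**Problem statement** In each round $t\in[T]$ the learner chooses an *assignment*, that is, disjoint and possibly empty sets $S_{1,t},\dots,S_{A,t}\subseteq[N]$. Campaigns may stay idle. A campaign $i\in S_{a,t}$ draws a value with c.d.f. $F_{i,a}$ on $[0,1]$ and bids it in auction $a$. The highest competing bid in that auction has c.d.f. $G_a$ on $[0,1]$. All draws are independent, and all distributions are unknown.

If the coalition has the highest bid, it gains the difference between the two highest bids and observes the highest one. It does not observe the price or which campaign won. Otherwise it gains zero and observes only that it lost. With $r_a(S)$ the expected gain of $S$ in auction $a$, the regret is
$$\mathcal R_T=T\max_{(S_a)}\sum_a r_a(S_a)-\mathbb E\sum_{t\le T}\sum_a r_a(S_{a,t}).$$

**Assumption 1.** *Every $F_{i,a}$ has a density on $[0,1]$ with values in $[1/\kappa,\kappa]$, for a known $\kappa\ge2$.*

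The densities need not be continuous, and nothing is assumed about $G_a$. The rivals may be asymmetric, correlated with each other and random in number, and there may be a hidden reserve price. Assumption 1 is not needed in [1], but here a condition of this kind is unavoidable (Lemma 2).

We write $B=\min\{A,N\}$ and $\tau=BT/A$. The symbols $\lesssim$, $\asymp$ and $O$ hide constants depending on $\kappa$. In Theorems 1(ii), 3 and 5 and their proofs, these constants also depend on $N$. A tilde hides logarithmic factors.

**Related works** The closest work is [1], from which we take the objective, the feedback, and the idea of estimating one arm from samples of another. Its estimator takes roots of the c.d.f. of the winning value, which relies on $G=F^p$. In work on bidding with unknown values, such as [2, 3], the learner can compute its realized utility. In coordinated bidding [4], the coalition sees its values before it acts. In $K$-max bandits [5], the observed maximum is itself the reward. We know of no earlier sublinear regret bound for the problem above.

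Estimation from winning bids or prices is studied in [6, 7, 8], and in [9] with an unobserved number of bidders. There the outcome of an auction is recorded whoever wins. Using a change in participation for identification is a familiar idea in econometrics [10], and undersmoothing a plug-in estimator is classical [11].

Since gains are hidden, ours is a partial monitoring problem. Finite games of this kind have regret exponents $0$, $1/2$, $2/3$ or $1$ [12], and other exponents are possible with infinitely many outcomes [13]. We use standard templates for elimination [14] and for lower bounds [15, 16]. The new parts are the estimator, its analysis and the hard instances.

Table 1: Regret guarantees. The last four rows are minimax rates under Assumption 1.

| Campaigns | Competition | Auctions | Regret |
|---|---|---|---|
| identical, unimodal reward [1] | $G=F^p$, $p$ known | $1$ | $\widetilde O(\sqrt{NT})$, and $O(1)$ on each instance |
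| identical, unimodal reward or $N\le4$ | unknown | $1$ | $\widetilde\Theta(T^{3/4})$ |
| identical, $N\ge5$ | unknown | $1$ | $\widetilde\Theta(T^{(4N-10)/(5N-12)})$ |
| heterogeneous, $N\ge3$ | unknown | $A\le N$ | $\widetilde\Theta(A\min\{T,T^{4/5}+N^{1/3}T^{2/3}\})$ |
| heterogeneous, $N\ge3$ | unknown | $A>N$ | $\widetilde\Theta(A^{1/5}(NT)^{4/5})$ for $T\ge AN^{3/2}$ |

**Outline and contributions.** Section 2 estimates the rewards of all $2^N$ sets to accuracy $\varepsilon$ from $\widetilde O(\varepsilon^{-4}+N\varepsilon^{-2})$ auctions (Theorem 1). Section 3 gives two algorithms (Theorems 2 and 3) and the lower bounds (Theorems 4 and 5). In particular, the constant regret of [1] is impossible once the competition is unknown, and unimodality then changes the exponent of $T$. Full proofs are in the appendices.

## 2 Estimating the reward function from censored winning values

This section concerns one auction, so we drop the index $a$.

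### 2.1 Properties of the expected reward

Let $\mathbf F=(F_1,\dots,F_N)$ and $\varphi_S(u)=\sum_{i\in S}(1-u_i)\prod_{l\in S\setminus\{i\}}u_l$. Let $H_S(I)$ be the probability that $S$ wins with a value in $I$.

**Lemma 1.** *For every nonempty $S$,*
$$r(S)=\int_0^1G(x)\,\varphi_S(\mathbf F(x))\,dx,\qquad H_S(I)=\int_I G\;d\Big(\prod_{i\in S}F_i\Big).\tag{1}$$
*The function $\varphi_S\circ\mathbf F$ is a difference of two c.d.f.s. If the quantile function of each campaign moves by at most $u$, then $r(S)$ moves by at most $2u$.*

For identical campaigns we index these objects by $n=|S|$, which we call an *arm*. Then $\varphi_n(u)=nu^{n-1}(1-u)$.

**Lemma 2.** *If densities may vanish, the minimax regret is linear in $T$, even for two identical campaigns.*

Both lemmas are proved in Appendix A.

### 2.2 Estimation of the competition

A campaign bidding alone reveals only the product $Gf_i$. To separate the factors, suppose that $G$ is constant on $I=(y,z]$, and let $\mu_i=(F_i(y)+F_i(z))/2$. Then (1) gives
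$$H_{\{i,l\}}(I)=\mu_lH_{\{i\}}(I)+\mu_iH_{\{l\}}(I).$$
With three campaigns, these are three linear equations for $\mu_1,\mu_2,\mu_3$ in which $G$ does not appear. Comparing $\mu_1$ on adjacent intervals gives the increment of $F_1$, and dividing $H_{\{1\}}$ by this increment gives $G$.

**Definition 1** (Designs). *A design consists of a type $(n,m)$, sets to be played, a base set, and a statistic $M(I)$.*

- *The **triangle** has type $(1,2)$. It plays the singletons and pairs of $\{1,2,3\}$, has base $\{1\}$, and uses*
$$M=\frac12\Big(\frac{H_{\{1,2\}}}{H_{\{2\}}}+\frac{H_{\{1,3\}}}{H_{\{3\}}}-\frac{H_{\{1\}}H_{\{2,3\}}}{H_{\{2\}}H_{\{3\}}}\Big).$$
- *For identical campaigns and $n<m$, the **two-size design** of type $(n,m)$ plays arms $n$ and $m$, has base $n$, and uses $M=\big(nH_m/(mH_n)\big)^{1/(m-n)}$.*

Fix an integer $K\ge2$, and put $w=1/K$, $\ell=2+\log K$ and $x_j=jw$. The *bin* $J_j=(x_{j-1},x_j]$ has left half $J_j^-$ and right half $J_j^+$. Let $\widehat H_S(I)$ be the fraction of the plays of $S$ that won with a value in $I$, and let $\widehat M$ be $M$ computed from $\widehat H$. Write $[z]_y$ for the projection of $z$ onto $[y/(2\kappa),2\kappa y]$, with $[z]_y=y$ if $z$ is undefined. Using a design of type $(n,m)$ on bin $j$, we estimate $F_1$, its increment and $G$ by
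$$\hat u_j=\big[\widehat M(J_j^+)\big]_{x_j},\qquad \hat d_j=\big[2\widehat M(J_j^+)-2\widehat M(J_j^-)\big]_w,\qquad \hat g_j=\frac{\widehat H_{\rm base}(J_j)}{n\,\hat u_j^{\,n-1}\hat d_j}.\tag{2}$$

**Estimation of $r$** For heterogeneous campaigns we use the triangle on every bin and set
$$\widehat F_i(x_j)=\Big(1-\sum_{k>j}\big[\widehat H_{\{i\}}(J_k)/\hat g_k\big]_w\Big)_+,\qquad \hat r(S)=w\sum_j\hat g_j\,\varphi_S(\widehat{\mathbf F}(x_j)).\tag{3}$$
For identical campaigns we use two-size designs and set
$$\hat r(k)=w\sum_j\hat g_j\,\varphi_k(\hat u_j).\tag{4}$$

### 2.3 Concentration of estimates of the reward function

**Theorem 1** (Uniform concentration). *There is a constant $C$ such that, for $L\ge1$ and sample sizes fixed in advance, each conclusion below holds with probability at least $1-CNKe^{-L}$.*

*(i) Let $N\ge3$. If each set of the triangle is played at least $Lw^{-4}$ times, and every singleton at least $Lw^{-2}$ times, then (3) satisfies*
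$$\max_{S\subseteq[N]}|\hat r(S)-r(S)|\le Cw\ell .$$

*(ii) Let the campaigns be identical and $n<m\le N$. Suppose that each bin $j$ uses a two-size design of type $(n_j,m_j)\in\{(1,2),(n,m)\}$, whose arms are each played at least $Lx_j^{\,n_j+3-m_j}w^{-4}$ times. Then (4) satisfies*
$$\max_{n\le k\le N}|\hat r(k)-r(k)|\le Cw\ell .$$

*Proof sketch (see Appendix B).* Since $G$ is monotone, treating it as constant on each bin costs $O(w)$ in total. With $t$ samples, $\hat g_j$ has an error of order $(tw^3)^{-1/2}$, which is $\sqrt w$ for $t=w^{-4}$. The part of this error that is linear in the counts averages out over the $1/w$ bins, leaving $w$. The remainder is quadratic, so it is also of order $w$. Clipping controls the bins on which $G$ is tiny or jumps. $\square$

**Discussion** In (i), the expensive part of the sample is spent on six sets, whatever the value of $N$. The resulting rate $t^{-1/4}$ is optimal up to logarithms. Indeed, Lemma 5 gives two instances whose rewards differ by order $1/k$, while the feedback of every set has divergence $O(k^{-4})$.

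## 3 Bandit algorithms

### 3.1 Triangle-Commit (`TC`) and Two-Size Elimination (`TSE`)

`TC` handles the general problem by exploring the auctions in parallel.

---
**Algorithm 1** Triangle-Commit (`TC`)

Set $K=\lfloor\min\{\tau^{1/5},(\tau/N)^{1/3}\}\rfloor$ and $L=2\log(ANT)$. If $K<2$, play arbitrarily. Otherwise:

1. Form $\lfloor N/3\rfloor$ disjoint triples of campaigns and share the auctions evenly among them. In parallel, each triple plays each of its six triangle sets $\lceil LK^4\rceil$ times in each of its auctions.
2. Split the $NA$ campaign–auction pairs into $\max\{A,N\}$ matchings. Play each matching $\lceil LK^2\rceil$ times.
3. Compute (3) in each auction, and commit to an assignment maximizing $\sum_a\hat r_a(S_a)$.

---

`TSE` handles one auction with identical campaigns. As long as two arms are in contention, it uses them as its design. If they are far apart, the larger one almost never wins with a low value, so arms $1$ and $2$ are played briefly to cover the low bins.

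---
**Algorithm 2** Two-Size Elimination (`TSE`)

Set $L=2\log(NT)$ and $(n,m)=(1,2)$. For $w=1/2,1/4,\dots$, with fresh samples:

1. If $m\le n+3$, play $n$ and $m$ each $\lceil Lw^{-4}\rceil$ times, and use type $(n,m)$ on all bins.
2. Otherwise let $\eta=w^{1/(N-2)}$. Play $n$ and $m$ each $\lceil L\eta^{4-N}w^{-4}\rceil$ times, and then $1$ and $2$ each $\lceil L\eta^2w^{-4}\rceil$ times. Use type $(1,2)$ where $x_j\le\eta$, and type $(n,m)$ elsewhere.
3. Compute (4). Let $\varepsilon=Cw\ell$, $\hat r^*=\max_{k\ge n}\hat r(k)$ and $\mathcal C=\{k\ge n:\hat r(k)\ge\hat r^*-2\varepsilon\}$.
4. If $|\mathcal C|=1$, commit to its element. Otherwise set $n=\min\mathcal C$, and then $m=\min\{k>n:\hat r(k)\ge\hat r^*-4\varepsilon\}$.

---

### 3.2 Regret upper bounds

**Theorem 2** (Regret of `TC`). *For all $A,T\ge1$ and $N\ge3$,*
$$\mathcal R_T\lesssim A\min\{\tau,\ \tau^{4/5}+N^{1/3}\tau^{2/3}\}\log(ANT).$$

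For one auction and $N\ge2$ identical campaigns we consider two classes: all instances, and those where $r$ is unimodal (nondecreasing, then nonincreasing). Define
$$\beta=\begin{cases}3&\text{for the unimodal class, or if }N\le4,\\[2pt] \dfrac{4N-10}{N-2}&\text{for the class of all instances, if }N\ge5.\end{cases}$$

**Theorem 3** (Regret of `TSE`). *On either class and for $T\ge2$, `TSE` satisfies $\mathcal R_T\lesssim T^{\beta/(\beta+1)}\log^2T$. If the best arm beats every other arm by at least $\Delta>0$, it also satisfies $\mathcal R_T\lesssim\Delta^{-\beta}\log^{\beta+1}(2/\Delta)\log T$.*

`TSE` does not need to know whether $r$ is unimodal. Both theorems are derived from Theorem 1 in Appendix C.

### 3.3 Regret lower bounds

**Theorem 4** (General lower bound). *For all $A,T\ge1$ and $N\ge3$, every algorithm has, on some instance satisfying Assumption 1,*
$$\mathcal R_T\gtrsim A\min\{\tau,\tau^{4/5}\}+\frac{B\min\{T,N^{1/3}T^{2/3}\}}{\log^3N}.$$

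This matches Theorem 2 up to logarithms for all $T$ when $A\le N$, and for all $A$ when $\tau\ge N^{5/2}$.

**Theorem 5** (Lower bound for identical campaigns). *In either class, every algorithm has $\mathcal R_T\gtrsim T^{\beta/(\beta+1)}$ on some instance. Moreover, for arbitrarily small $\Delta>0$, the class contains an instance with smallest gap $\Delta$ on which*
$$\liminf_{T\to\infty}\mathcal R_T/\log T\gtrsim(1-a)\Delta^{-\beta}$$
*for every algorithm whose regret is $O(T^a)$, with $a<1$, on each instance of the class.*

*Proof sketch (see Appendix D).* Let all densities oscillate over $k$ small cells. Increase the oscillation by order $1/k$, and change $G$ so that every product $Gf_i$ stays fixed. By convexity of $f\mapsto1/f$, the mean of $G$ rises by order $1/k$, and so do the rewards. Singletons see no change, while larger sets see a divergence of order $k^{-4}$. If larger sets are costly, the regret is at least of order $\min\{T/k,k^4\}$. Placing the cells near zero, where arm $N$ rarely wins, gives Theorem 5. The second term of Theorem 4 comes from changing two campaigns while fixing the product of their c.d.f.s. $\square$

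**Discussion** If prices were observed, identical campaigns would form an ordinary $N$-armed bandit, with regret $O(\sqrt{NT})$. The exponents in Theorems 3 and 5 therefore measure the cost of hiding prices. They equal $3/4,\ 10/13,\ 7/9,\dots$ for $N=4,5,6,\dots$ and increase to $4/5$.

The two terms of the general rate have different sources. The term $T^{4/5}$ pays for learning the competition, once for all campaigns. The term $N^{1/3}T^{2/3}$ pays for telling the campaigns apart, and its lower bound holds even when the competition is known.

## 4 Conclusion

A coalition can learn its best assignment without prices and without a model of its rivals, because changing its own participation separates its values from the competition.

Some questions remain. For $A>N$, our bounds need not match when $T<AN^{3/2}$. The triangle does not cover exactly two heterogeneous campaigns. Each estimated reward is computable in polynomial time, but we do not address the complexity of the offline maximization in `TC`. Finally, smooth densities should allow exponents between $2/3$ and $4/5$, which we have not determined.

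## A Properties of the expected reward function

### A.1 Proof of Lemma 1

Let $v_{(1)}\ge v_{(2)}$ be the two highest values in $S$, with $v_{(2)}=0$ for a singleton, and let $c$ be the competing bid. The gain is
$$\big(v_{(1)}-\max\{c,v_{(2)}\}\big)_+=\int_0^1\mathbb 1\{c\le x\}\,\mathbb 1\{v_{(2)}\le x<v_{(1)}\}\,dx .$$
The second event says that exactly one value exceeds $x$. Its probability is $\varphi_S(\mathbf F(x))=\mathbb P(v_{(2)}\le x)-\mathbb P(v_{(1)}\le x)$. Independence then gives both formulas in (1). For the last claim, couple the values through their quantiles and note that the gain is $2$-Lipschitz for the sup norm. $\square$

### A.2 Proof of Lemma 2

Let $F$ be uniform on $[1/2,1]$. The competing bid is $3/4$ with probability $9/10$. Otherwise it is $1/2$ in the first instance and $0$ in the second. The feedback has the same law in both. However, $r(1)-r(2)=\int G(1-F)(1-2F)$ equals $-1/96$ in the first instance and $1/20-1/96$ in the second. The two regrets therefore sum to at least $T/96$. $\square$

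## B Concentration bounds on the reward estimates

We use Bernstein's inequality in the following form. A sum of independent centered variables, bounded by $b$ and with total variance at most $v$, has absolute value at most $\sqrt{2vL}+bL$ with probability at least $1-2e^{-L}$.

### B.1 Auxiliary results

Consider a bin $j$ whose design has type $(n,m)$. In both parts of Theorem 1, each set of this design has a sample size
$$t\ge Lx_j^{\,n+3-m}w^{-4}.\tag{5}$$
Write $F=F_1$ and $d_j=F(x_j)-F(x_{j-1})$, and define
$$g_j=G(x_j),\qquad \bar g_j=g_jx_j^{\,n-1},\qquad a_j=g_j-g_{j-1}+1/j,\qquad e_j=a_j/\bar g_j\in(0,\infty].$$
Since $G$ is monotone, $a_j\ge1/j$ and $\sum_ja_j\le\ell$.

Call bin $j$ *regular* if $e_j\le c_0$, for a sufficiently small constant $c_0$. On a regular bin we have $1/j\le e_j$, and throughout $J_j$ we have $F_i\asymp x_j$ and $G=g_j(1+O(e_j))$. On an irregular bin we have $\bar g_j\lesssim a_j$.

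**Lemma 3** (Bias). *If $I=(y,z]$ is a half of a regular bin $j$, then $M(I)=\frac12(F(y)+F(z))+O(we_j)$.*

*Proof.* For the triangle, with $\mu_i$ as in Section 2.2,
$$H_{\{i,l\}}(I)-\mu_lH_{\{i\}}(I)-\mu_iH_{\{l\}}(I)=\int_IG\;d\big[(F_i-\mu_i)(F_l-\mu_l)\big].$$
The product in brackets has the same value at both ends of $I$, and its total variation on $I$ is $O(w^2)$. We may thus replace $G$ by $G-g_j$, which shows that the integral is $O(g_je_jw^2)$. Substitute this in the definition of $M$, using $H_{\{i\}}(I)\asymp g_jw$. The terms in $\mu_2$ and $\mu_3$ cancel, leaving $\mu_1+O(we_j)$.

For a two-size design, change variables to $u=F(x)$. Then $M(I)^{m-n}$ is the mean of $u^{m-n}$ over $[F(y),F(z)]$ with weight $G(F^{-1}(u))u^{n-1}$. This interval has length $\asymp w$ and midpoint $\mu\asymp x_j$. The weight is constant up to a factor $1+O(e_j)$, so the weighted mean of $u-\mu$ is $O(we_j)$. Moreover,
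$$u^{m-n}=\mu^{m-n}\big(1+(m-n)(u-\mu)/\mu+O(j^{-2})\big).$$
Hence $M(I)=\mu(1+O(e_j/j))=\mu+O(we_j)$. $\square$

**Lemma 4** (Linearization). *There are random variables $Z_j$, indexed by the regular bins, with the following properties. Outside an event of probability $O(Ke^{-L})$:*

*(a) every bin satisfies $x_j^{\,n-1}\hat g_j\lesssim\bar g_j+1/j$;*

*(b) every regular bin satisfies $\hat u_j=F(x_j)+O(w)$, $\ |Z_j|\lesssim\sqrt{e_j}$ and $\hat g_j=g_j(1+Z_j+O(e_j))$.*

*In addition:*

*(c) for any deterministic weights with $|b_j|\lesssim w\bar g_j$, we have $\big|\sum_{j\ \rm regular}b_jZ_j\big|\lesssim w\ell$ outside an event of probability $O(e^{-L})$.*

*Proof.* Apply Bernstein's inequality to every bin and half-bin $I$ and every set $S$ of its design. Outside an event of probability $O(Ke^{-L})$, all of them satisfy
$$|\widehat H_S(I)-H_S(I)|\le\sqrt{2H_S(I)L/t}+L/t.\tag{6}$$

(a) We have $H_{\rm base}(J_j)\lesssim\bar g_jw$, and (5) gives $L/t\le w/j^3$. So $\widehat H_{\rm base}(J_j)\lesssim w(\bar g_j+1/j)$. By clipping, the denominator of $\hat g_j$ is $\asymp x_j^{n-1}w$.

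(b) On a half $I$ of a regular bin, each set of the design has $H_S(I)\gtrsim g_jx_j^{m-1}w$. By (5),
$$tH_S(I)\gtrsim L\bar g_jj^3\ge Lj^2/e_j.\tag{7}$$
By (6), the relative errors $\xi_{S,I}=\widehat H_S(I)/H_S(I)-1$ are thus $O(\sqrt{e_j}/j)$.

The statistic $M(I)$ is a signed sum of at most three products of powers of the $H_S(I)$, and each product has size $O(x_j)$. By Taylor's formula, $\widehat M(I)-M(I)$ is a linear form in the $\xi_{S,I}$, with deterministic coefficients of size $O(x_j)$, plus $O(x_je_j/j^2)$. Now use Lemma 3 and $x_j/d_j\asymp j$. We get $\widehat M(J_j^+)=F(x_j)+O(w)$ and
$$2\widehat M(J_j^+)-2\widehat M(J_j^-)=d_j\big(1-Z_j+O(e_j)\big),\qquad Z_j=\sum_S\sum_{I=J_j^\pm}\alpha_{S,I}\,\xi_{S,I},$$
with deterministic coefficients $|\alpha_{S,I}|\lesssim j$. In particular $|Z_j|\lesssim\sqrt{e_j}$. For small $c_0$, neither projection in (2) is active. Finally,
$$\widehat H_{\rm base}(J_j)=g_j\,nF(x_j)^{n-1}d_j\,(1+O(e_j)),\qquad \hat u_j=F(x_j)(1+O(e_j)).$$
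Dividing gives the expansion of $\hat g_j$.

(c) At most six samples are used by the designs. Fix one, made of $t$ plays of a set $S$. Its contribution to $\sum_jb_jZ_j$ is a sum of $t$ independent centered variables. The half-bins are disjoint, so by (7) these variables are bounded by
$$\max_{j,I}\frac{2|b_j\alpha_{S,I}|}{tH_S(I)}\lesssim\frac wL,$$
and their total variance is at most
$$\sum_{j,I}\frac{b_j^2\alpha_{S,I}^2}{tH_S(I)}\lesssim\sum_j\frac{w^2}{Lj}\le\frac{w^2\ell}{L}.$$
Bernstein's inequality concludes. $\square$

### B.2 Proof of Theorem 1(i)

Here $\bar g_j=g_j$. We use Lemma 4(c) and Bernstein's inequality $O(NK)$ times, which gives the stated probability.

**The competition.** By Lemma 4, $\hat g_j-g_j$ equals $g_jZ_j+O(a_j)$ on regular bins and $O(a_j)$ on the others. Lemma 4(c) yields
$$\max_k\Big|w\sum_{j\le k}(\hat g_j-g_j)\Big|\lesssim w\ell.\tag{8}$$

**The campaigns.** Fix $i$. Let $d_{i,k}=F_i(x_k)-F_i(x_{k-1})$, and let $t'\ge Lw^{-2}$ be the number of plays of $\{i\}$. On a regular bin $k$, put $Z'_k=\widehat H_{\{i\}}(J_k)/H_{\{i\}}(J_k)-1$. Since $t'H_{\{i\}}(J_k)\gtrsim Lg_k/w\ge L/e_k$, Bernstein's inequality gives $|Z'_k|\lesssim\sqrt{e_k}$. The projection in (3) is therefore inactive, and
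$$\big[\widehat H_{\{i\}}(J_k)/\hat g_k\big]_w=d_{i,k}\big(1+Z'_k-Z_k+O(e_k)\big).$$
On an irregular bin the left side is $d_{i,k}+O(w)$, and $g_k\lesssim a_k$. As $g_j\le g_k$ for $k>j$, it follows that
$$g_j\big|\widehat F_i(x_j)-F_i(x_j)\big|\le\Big|\sum_{k>j,\ \rm regular}g_jd_{i,k}(Z'_k-Z_k)\Big|+O(w\ell).$$
The sum involving $Z_k$ is $O(w\ell)$ by Lemma 4(c). The sum involving $Z'_k$ is a centered average of $t'$ independent variables bounded by a constant, because $g_jd_{i,k}\lesssim H_{\{i\}}(J_k)$. It is therefore $O(w)$. We obtain
$$\max_{i,j}\ g_j\big|\widehat F_i(x_j)-F_i(x_j)\big|\lesssim w\ell.\tag{9}$$

**All sets at once.** The rest is deterministic. Fix $S$, let $s=|S|\ge1$ and $p_j=\varphi_S(\mathbf F(x_j))$, and write
$$\hat r(S)-r(S)=\Big(w\sum_jg_jp_j-r(S)\Big)+w\sum_j(\hat g_j-g_j)p_j+w\sum_j\hat g_j\big(\varphi_S(\widehat{\mathbf F}(x_j))-p_j\big).$$
By Lemma 1, both $\varphi_S\circ\mathbf F$ and $G\cdot(\varphi_S\circ\mathbf F)$ have total variation at most $2$. So the first term is $O(w)$, and the second is $O(w\ell)$ by (8) and summation by parts.

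In the third term we use $\hat g_j\lesssim g_j+1/j$. The part $1/j$ contributes $O(w\ell)$, since $\varphi_S$ takes values in $[0,1]$ on $[0,1]^N$. The summand $j=K$ vanishes. For $j<K$, let $y=1-x_j$ and $q=1-y/(2\kappa)$. Both $\mathbf F(x_j)$ and $\widehat{\mathbf F}(x_j)$ lie in the box
$$\{u\in[0,1]^N:\ y/(2\kappa)\le1-u_i\le2\kappa y\text{ for all }i\}.$$
On this box,
$$\sum_i|\partial_i\varphi_S|\le sq^{s-1}+2\kappa y\,s(s-1)q^{s-2}\lesssim se^{-sy/(4\kappa)}.$$
By (9), the part $g_j$ contributes at most a constant times
$$w\ell\sum_{k\ge1}ws\,e^{-skw/(4\kappa)}\le4\kappa\,w\ell,$$
uniformly in $S$. $\square$

### B.3 Proof of Theorem 1(ii)

Fix $k\ge n$, so that $k\ge n_j$ for all $j$. On $[0,2\kappa x_j]$ we have $|\varphi_k|\lesssim x_j^{k-1}$ and $w|\varphi_k'|\lesssim x_j^{k-1}/j$. On a regular bin, Lemma 4(b) therefore gives
$$w\hat g_j\varphi_k(\hat u_j)-\int_{J_j}G\,\varphi_k(F)=wg_j\varphi_k(F(x_j))\,Z_j+O(wa_j).$$
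On an irregular bin, both terms on the left are $O(wa_j)$, by Lemma 4(a) and $\bar g_j\lesssim a_j$. The coefficient of $Z_j$ is deterministic and $O(w\bar g_j)$. Sum over $j$, apply Lemma 4(c), and take a union bound over $k$. $\square$

## C Regret analysis of `TC` and `TSE`

### C.1 Proof of Theorem 2

An assignment enters at most $B$ auctions. So each round costs at most $B$, and $\mathcal R_T\le A\tau$. If $K<2$, then $\tau\lesssim\tau^{4/5}+N^{1/3}\tau^{2/3}$ and we are done.

Let $K\ge2$. Each triple serves $O(A/B)$ auctions, so step 1 lasts $O(LK^4A/B)$ rounds. Step 2 lasts $O(LK^2AN/B)$ rounds. Apply Theorem 1(i) in each auction. Except with probability $O(1/T)$, every assignment is then estimated to within $CB\ell/K$. Hence
$$\mathcal R_T\lesssim ALK^4+ANLK^2+A\tau\ell/K+B,$$
and the choice of $K$ gives the result. $\square$

### C.2 Proof of Theorem 3

Conditionally on the past, each phase meets the hypotheses of Theorem 1(ii). In step 2 this holds because $x_j^2\le\eta^2$ on the low bins, and $x_j^{n+3-m}\le\eta^{4-N}$ on the others. Except with probability $O(1/T)$, all estimates in all completed phases are thus $\varepsilon$-accurate. We work on this event.

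By induction, every optimal arm is at least $n$ and belongs to $\mathcal C$. A commitment is therefore to an optimal arm. The new arms $n$ and $m$ have gaps at most $6\varepsilon$. So in every phase, including the first, the two main arms have gaps $O(w\ell)$.

If $N\le4$, step 2 is never used. The same holds if $r$ is unimodal. Indeed, if $n=\min\mathcal C<k\in\mathcal C$, then
$$r(n+1)\ge\min\{r(n),r(k)\}\ge\hat r^*-3\varepsilon,$$
so $\hat r(n+1)\ge\hat r^*-4\varepsilon$ and $m=n+1$.

A phase using step 1 costs $O(L\ell w^{-3})$. A phase using step 2 costs
$$O\big(L\ell\,\eta^{4-N}w^{-3}+L\eta^2w^{-4}\big)=O\big(L\ell\,w^{-(4N-10)/(N-2)}\big).$$
In all cases, a phase costs $O(L\ell w^{-\beta})$.

The extra plays of arms $1$ and $2$ come last in their phase and make up a fraction $O(w)$ of it. So a phase, even if cut short, also costs $O(w\ell)$ times the number of rounds spent in it. Use the first bound for $w\ge T^{-1/(\beta+1)}$ and the second for smaller $w$. As $L,\ell\lesssim\log T$, this proves the first claim.

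For the second claim, `TSE` commits as soon as $4\varepsilon<\Delta$. Every phase then has $1/w\lesssim\Delta^{-1}\log(2/\Delta)$, and it remains to sum the costs $O(L\ell w^{-\beta})$. $\square$

## D Proofs of the lower bounds

All densities below lie in $[1/2,2]$. We specify $G$ almost everywhere on $[0,1)$ and put the remaining mass at $1$. We use the chain rule for the divergence KL, the bound $\mathrm{KL}\le\chi^2$, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (see [16, Chapters 14 and 15]).

### D.1 Auxiliary results

**Uniform values.** If values are uniform and $G=c+\frac14\mathbb 1\{x\ge\frac12\}$, then (1) gives
$$r(n)=\frac{y-(n+2)2^{-n-1}}{4(n+1)},\qquad y=1+4c.\tag{10}$$
The difference $r(n)-r(n+1)$ has the sign of $y-y_n$, where $y_n=(n^2+4n+5)/2^{n+2}$. This sequence is strictly decreasing, with $y_1=5/4$ and $y_2=17/16$.

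**A perturbation invisible to singletons.** Fix $\eta\le1/4$ and an integer $k\ge50$, and let $s=1/(50k)$. Cut $U=(\eta,2\eta]$ into $k$ equal cells. For $z\in\{0,1\}$ define:

- the density $\rho_z$, equal to $\frac54+zs$ on the left half of each cell, $\frac34-zs$ on the right half, and $1$ outside $U$;
- its c.d.f. $\Phi_z$;
- the function $\Gamma_z$, equal to $1$ to the left of $U$, to $1.1$ to the right of $U$, and to $\big(1+\frac{l-1/2}{10k}\big)\rho_0/\rho_z$ on the $l$-th cell.

By construction $\Gamma_1\rho_1=\Gamma_0\rho_0$. The ratio $\rho_0/\rho_1$ lies in $[1-s,1]$ on left halves and in $[1,1+2s]$ on right halves. Hence $|\Gamma_1-\Gamma_0|\le2.2s<1/(20k)$, and both functions are nondecreasing. The mean of $\Gamma_1-\Gamma_0$ over any cell is at least
$$\frac s2\Big(\frac1{3/4-s}-\frac1{5/4+s}\Big)\ge\frac s4.\tag{11}$$
Each $\Phi_z$ maps every cell onto itself and is the identity outside $U$. Also $0\le\Phi_1-\Phi_0\le s\eta/(2k)$.

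An auction is *in state $z$* if $G=\lambda\Gamma_z+\Psi$ and $F_i=\Phi_z-b_i$. Here $\lambda>0$ and the functions $\Psi,b_i$ do not depend on $z$. We require that $\Psi$ is nondecreasing and vanishes on $[0,2\eta]$, that $G\le1/2$, and that each $b_i$ equals a constant in $[0,\eta/2]$ on $U$.

**Lemma 5.** *(a) For a set of size $n\ge1$, the divergence between the feedback laws in the two states, in either order, is at most $3(n-1)^2(2.1\eta)^nk^{-4}$. In particular it is $0$ for $n=1$, and $O(\eta^2k^{-4})$ uniformly in $n$.*

*(b) Let $\psi$ be a fixed polynomial with $\psi\ge1/4$ on $U$. For $k$ larger than a constant, $\int G\,\psi(\Phi_z)$ increases by an amount $\asymp\lambda\eta/k$ from state $0$ to state $1$. The constants depend only on $\psi$.*

*Proof.* (a) The winning value has sub-density $\sum_{i\in S}Gf_i\prod_{l\in S\setminus\{i\}}F_l$. Each product $Gf_i$ is the same in both states. Each $F_l$ is unchanged outside $U$, and is multiplied by a factor in $[1,1+k^{-2}]$ on $U$. So the sub-density changes only on $U$, by a factor in $[1,1+\zeta]$, where
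$$\zeta=(1+k^{-2})^{n-1}-1\le(n-1)k^{-2}(1+k^{-2})^n.$$
Its mass on $U$ in state $0$ is some $P\le(2\eta)^n$. The probability of losing is at least $1/2$ in both states and changes by at most $\zeta P$. In either order, $\chi^2\le\zeta^2P+2\zeta^2P^2\le3\zeta^2P$, which gives the claim.

(b) The increase is
$$\lambda\int_U(\Gamma_1-\Gamma_0)\psi(\Phi_0)+\lambda\int_U\Gamma_1\big(\psi(\Phi_1)-\psi(\Phi_0)\big).$$
The second integral is $O(\eta^2/k^2)$. In the first, replacing $\psi(\Phi_0)$ on each cell by its value at the right end costs $O(\eta^2/k^2)$. What remains is $\asymp\eta/k$, by (11) and $|\Gamma_1-\Gamma_0|\le2.2s$. $\square$

**Several auctions.** Split some of the auctions into $B_0$ *groups*, and set $G=0$ in the others. Let $Q\ge2$. Consider instances indexed by $\sigma\in\{0,\dots,Q\}^{B_0}$, where the distributions in group $h$ depend only on $\sigma_h$. Under the prior, the $\sigma_h$ are independent, equal to $0$ with probability $3/4$, and otherwise uniform on $[Q]$.

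**Lemma 6.** *Suppose that each assignment determines numbers $X_{h,q}\in\{0,1\}$, for $q\in[Q]$, and $Y_h\ge0$, such that $\sum_{h,q}X_{h,q}\le B_0$ and the following hold.*

*(i) Its one-round regret under $\sigma$ is at least $\gamma\sum_hY_h$, and at least $\varepsilon\big(V_\sigma-\sum_{h:\sigma_h\ne0}X_{h,\sigma_h}\big)$. Here $V_\sigma$ depends only on $\sigma$ and has prior mean at least $7B_0/32$.*

*(ii) The divergences from the one-round feedback of group $h$ under $\sigma_h=0$ to that under $\sigma_h=q$, summed over $q\in[Q]$, are at most $DY_h$.*

*Then every algorithm has $\mathcal R_T\gtrsim\min\{\varepsilon B_0T,\ \gamma B_0Q/D\}$ for some $\sigma$.*

*Proof.* Bars denote sums over rounds. Let $\mathbb P_{h,q}$ be the joint law of the history and the other coordinates of $\sigma$, given $\sigma_h=q$. The chain rule gives $\sum_q\mathrm{KL}(\mathbb P_{h,0},\mathbb P_{h,q})\le D\,\mathbb E_{h,0}\bar Y_h$. By the inequalities of Pinsker and Jensen,
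$$\frac1Q\sum_q\mathbb E_{h,q}\bar X_{h,q}\le\frac1Q\,\mathbb E_{h,0}\sum_q\bar X_{h,q}+T\sqrt{\frac{D\,\mathbb E_{h,0}\bar Y_h}{2Q}}.$$
For nonnegative variables, $\mathbb E_{h,0}\le\frac43\mathbb E$, where $\mathbb E$ includes the prior. Put $y=\mathbb E\sum_h\bar Y_h$. Summing over $h$ and using $Q\ge2$ gives
$$\mathbb E\sum_{h:\sigma_h\ne0}\bar X_{h,\sigma_h}\le\frac{B_0T}4\Big(\frac23+\sqrt{\frac{Dy}{B_0Q}}\Big).$$
If $y\le B_0Q/(100D)$, the average regret is at least $\frac14\varepsilon B_0T\big(\frac78-\frac23-\frac1{10}\big)$. Otherwise it is at least $\gamma y\ge\gamma B_0Q/(100D)$. $\square$

### D.2 Proof of Theorem 4

It suffices to prove each of the two terms separately.

**First term.** Take $\eta=\lambda=1/4$, $\Psi=0$ and $k$ large. Below, all c.d.f.s are within $0.01$ of the identity, and hence so are all quantile functions. Lemma 1, applied with $G\equiv1$, shows that $\int\varphi_S(\mathbf F)$ is within $0.02$ of $1/(|S|+1)$. Since $1/4\le G\le0.275$, in either state a singleton earns at least $0.12$ and any other set at most $0.1$.

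Let $Y_h$ count the auctions of group $h$ that receive at least two campaigns, and let $V_\sigma$ count the nonzero coordinates of $\sigma$. We check the hypotheses of Lemma 6 with $\gamma=0.02$, $\varepsilon\asymp1/k$ and $D\asymp k^{-4}$. In both cases below, (ii) follows from Lemma 5(a).

*Case $A\ge2N$.* Take all $b_i=0$, and form $B_0=N$ groups of $Q=\lfloor A/N\rfloor$ auctions. If $\sigma_h=q\ge1$, the $q$-th auction of group $h$ is in state $1$. All other grouped auctions are in state $0$. Let $X_{h,q}=1$ if the $q$-th auction of group $h$ receives a singleton.

By Lemma 5(b) with $\psi(u)=1-u$, a singleton earns some $r_0$ in state $0$ and $r_0+\varepsilon$ in state $1$, with $\varepsilon\asymp1/k$. The optimum is $Nr_0+\varepsilon V_\sigma$. Any assignment earns at most $Nr_0+\varepsilon\sum_{h:\sigma_h\ne0}X_{h,\sigma_h}-\gamma\sum_hY_h$. This proves (i).

*Case $A<2N$.* Form $B_0=\min\{A,\lfloor N/2\rfloor\}$ groups of one auction each, and let $Q=2$. Auction $h$ is in state $1$ if $\sigma_h=2$, and in state $0$ otherwise. There are two kinds of campaigns, with at least $B_0$ of each. The first kind has $b_i=0$. The second has $b_i=b$, the piecewise linear function with values
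$$0,\ b_*,\ b_*,\ 0,\ -b_{**},\ 0\qquad\text{at}\qquad0,\ \tfrac14,\ \tfrac12,\ \tfrac34,\ \tfrac78,\ 1.$$
Here $b_*=10^{-3}$, and $b_{**}$ is chosen so that $\int(\Gamma_0+\Gamma_1)b=0$. Since the $\Gamma_z$ are nondecreasing, $0<b_{**}\le4b_*$.

A singleton of the second kind earns $\int Gb$ more than one of the first kind. This difference is $-\varepsilon$ in state $0$ and $+\varepsilon$ in state $1$, where $\varepsilon=\frac{b_*}8\int(\Gamma_1-\Gamma_0)\asymp1/k$. Let $X_{h,q}=1$ if auction $h$ receives a singleton of kind $q$. All auctions can receive their best singleton at once, and $\varepsilon\le\gamma$, so (i) holds.

In both cases $B_0\asymp B$ and $B_0Q\asymp A$. Lemma 6 gives $\mathcal R_T\gtrsim A\min\{\tau/k,k^4\}$. Taking $k$ to be the larger of $\lceil\tau^{1/5}\rceil$ and a large constant proves the first term.

**Second term.** For $N=3$ it is dominated by the first, so let $N\ge4$. Put $Q=\lfloor N/2\rfloor$, and form $B_0=\min\{A,Q\}$ groups of one auction each. In all of them $G=\frac1{32}+\frac14\mathbb 1\{x\ge\frac12\}$. By (10) with $y=9/8$, for uniform values the sets of size two earn some $\bar r$ and beat all other sizes by a fixed margin.

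By Hoeffding's inequality and a union bound, for some $d\asymp\log N$ there are vectors $\omega_1,\dots,\omega_Q\in\{\pm1\}^d$ with $|\langle\omega_q,\omega_{q'}\rangle|\le d/2$ for $q\ne q'$. Fix a nonzero smooth function $\phi$, supported in $(0,1)$ and orthogonal to affine functions. For a small constant $\alpha>0$, set
$$\theta_q(x)=\frac\alpha d\sum_{l=1}^d\omega_{q,l}\,\phi\big(4d(x-\tfrac18)-l+1\big).$$
These functions are supported in $[1/8,3/8]$. The square $\theta_q^2$ does not depend on $q$, and $\nu=\int\theta_q^2\asymp d^{-2}$.

Group the campaigns into $Q$ *couples*. The members of couple $q$ have c.d.f.s $x\pm\theta_q(x)$, and a leftover campaign is uniform. By (1), two campaigns with c.d.f.s $F_i=x+\theta$ and $F_l=x+\tilde\theta$ earn
$$\int G\,(F_i+F_l-2F_iF_l)=\bar r-\frac1{16}\int\theta\tilde\theta.\tag{12}$$
Every couple thus earns $r_0=\bar r+\nu/16$, and every other pair earns at most $r_0-\nu/32$. For small $\alpha$, Lemma 1 shows that sets of other sizes earn at most $\bar r$.

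Let $0<\zeta\le c/d$, for a small constant $c$. If $\sigma_h=q\ge1$, replace the c.d.f.s of couple $q$ in auction $h$ by
$$\sqrt{x^2+(2\zeta+\zeta^2)\theta_q^2}\ \pm\ (1+\zeta)\theta_q .$$
Their product is still $x^2-\theta_q^2$, while their sum grows by an amount $\asymp\zeta\theta_q^2$. By the left side of (12), the couple now earns $r_0+\varepsilon$, where $\varepsilon\asymp\zeta d^{-2}$ does not depend on $q$. The two densities move by $O(\zeta)$. The two c.d.f.s and their quantile functions move by $O(\zeta/d)$. By Lemma 1, every set other than a couple still earns at most $r_0-\gamma$, with $\gamma=\nu/64$.

Let $X_{h,q}=1$ if auction $h$ receives exactly couple $q$, and let $Y_h=1-\sum_qX_{h,q}$. Let $V_\sigma$ be the number of distinct nonzero values in $\sigma$. Its mean is at least
$$\frac{B_0}4-\binom{B_0}2\frac1{16Q}\ge\frac{7B_0}{32}.$$
As $B_0\le Q$, some assignment of couples earns at least $B_0r_0+\varepsilon V_\sigma$. Any assignment earns at most $B_0r_0+\varepsilon\sum_{h:\sigma_h\ne0}X_{h,\sigma_h}-\gamma\sum_hY_h$, and the first of these two sums is at most $V_\sigma$. This proves (i).

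The change to couple $q$ affects the feedback of a set $S$ only if $S$ contains exactly one of its members. In that case the sub-density of the winning value is multiplied by $1+O(\zeta)$ on $[1/8,3/8]$, where its mass is at most $2^{-|S|}$, and is unchanged elsewhere. As in Lemma 5(a), the divergence is $O(\zeta^22^{-|S|})$. At most $|S|$ values of $q$ are concerned, and none if $S$ is a couple. So (ii) holds with $D\asymp\zeta^2$.

Lemma 6 gives $\mathcal R_T\gtrsim Bd^{-2}\min\{\zeta T,N/\zeta^2\}$. The choice $\zeta=\min\{c/d,(N/T)^{1/3}\}$ completes the proof. $\square$

### D.3 Proof of Theorem 5

Use the two states of Appendix D.1 with all $b_i=0$ and $\Psi=\frac14\mathbb 1\{x\ge1-\delta\}$, where $\delta\le1/2$. Let $\eta\le1/8$ be at most a small constant depending on $N$. In both states,
$$r(n)=\lambda\Big(\frac{1.1}{n+1}+O(\eta)\Big)+\frac14\int_{1-\delta}^1nx^{n-1}(1-x)\,dx.\tag{13}$$
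Given an arm $m\ge2$, choose $\lambda$ so that $r(1)-r(m)$ takes opposite values in the two states. This is a linear equation in $\lambda$, whose slope is positive for small $\eta$. We use two choices of $(m,\delta)$.

- *Unimodal instances.* Take $m=2$ and $\delta=1/2$. Up to $O(\eta)$, (13) is (10) with $y=1+4.4\lambda$, so $y=5/4+O(\eta)$. In both states $r(2)>r(3)>\dots>r(N)$, with differences $\gtrsim1$. Hence $r$ is unimodal.
- *Instances with two peaks.* Take $m=N$, and let $\delta$ be a small constant. Then $\int_{1-\delta}^1nx^{n-1}(1-x)\,dx=\frac12n\delta^2(1+O(\delta))$, so $8.8\lambda/\delta^2=2(N+1)+O(\delta+\eta)$. Therefore
$$\frac{8\,r(n)}{\delta^2}=N+2-\frac{(n-1)(N-n)}{n+1}+O(\delta+\eta).$$

In both cases $\lambda\asymp1$, $G\le1/2$, and every arm outside $\{1,m\}$ has a gap $\gtrsim1$. The polynomial $\psi=\varphi_1-\varphi_m=(1-u)(1-mu^{m-1})$ is at least $1/4$ on $[0,1/4]$. By Lemma 5(b), $r(1)-r(m)$ equals $\Delta$ in state $1$ and $-\Delta$ in state $0$, with $\Delta\asymp\eta/k$.

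Let $R_z$ and $\mathbb P_z$ be the regret and the law of the history in state $z$. Arm $1$ carries no information, and neither does staying idle. In state $1$, the expected number of plays of arm $m$ is at most $R_1/\Delta$, and that of all other suboptimal arms is $O(R_1)$. By Lemma 5(a) and the chain rule,
$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\lesssim k^{-4}\big(\eta^m/\Delta+\eta^2\big)R_1 .$$

If $\beta=3$, take the unimodal instances with $\eta$ fixed, so that $\Delta\asymp1/k$. Otherwise take the instances with two peaks and $k=\lceil\eta^{3-N}\rceil$. Then $\Delta\asymp\eta^{N-2}$, and the coefficient of $R_1$ above is $\asymp\eta^{4N-10}$. In both cases $\Delta$ can be given any sufficiently small order of magnitude, and $\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le C'\Delta^\beta R_1$ for a constant $C'$.

Apply the Bretagnolle–Huber inequality to the event that arm $1$ is played at most $T/2$ times. This gives
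$$R_0+R_1\ge\frac{\Delta T}4\exp\big(-C'\Delta^\beta R_1\big).\tag{14}$$
With $\Delta\asymp T^{-1/(\beta+1)}$, we get $\max\{R_0,R_1\}\gtrsim T^{\beta/(\beta+1)}$. With $\Delta$ fixed and $R_0+R_1=O(T^a)$, taking logarithms in (14) gives $C'\Delta^\beta R_1\ge(1-a)\log T-O(1)$. This is the second claim. $\square$
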